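# THE COST OF DIMENSION IN ℓ∞-TRUST-REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods with an $\ell_\infty$ region and exact subproblem solutions are analyzed on strongly convex functions of $n$ variables with Euclidean condition number $\kappa$. Their cost is measured by the number of iterations needed to halve the optimality gap. For $n\ge26$ and $\kappa\ge17$, the ASTRAL algorithm of Xu and Burke, with its published parameters and limited memory BFGS matrices of any memory size, is shown to need $n\kappa/32$ iterations on an explicit example. With fixed memory, a Euclidean region removes the factor $n$.

For general model matrices obeying the same spectral bounds as the Hessian, no choice of radii avoids the dependence on $n$. If $0<\eta\le1$ and $\kappa\ge(2/\eta)^\alpha$, where $\alpha$ is an absolute constant, there is an instance on which every sequence of radii needs $\beta_0(\eta/2)^\alpha\kappa n^{1-\eta}$ iterations under the ratio test with threshold $\beta_0$. The same bound holds with exact Hessians when the radii come from a given finite set or a given deterministic rule. A backtracking rule shows that $\eta$ cannot be zero for fixed $\kappa$. For general model matrices and large $\kappa$, the best exponent of $n$ is $1-\kappa^{-\Theta(1)}$.

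## 1. INTRODUCTION

In [13], Xu and Burke introduced ASTRAL, a trust-region algorithm for large box constrained problems. Its trust region is a cube, so each subproblem is again box constrained and can be solved by an interior point method adapted to limited memory BFGS (L-BFGS) matrices. The extra linear algebra is meant to save function and gradient evaluations. Global and local convergence are established in [13], but the number of evaluations is not bounded. In this paper we determine how much the cube can cost in that respect.

Convergence theory treats the trust-region norm as a matter of convenience, since all norms on $\mathbb R^n$ are equivalent [5]. For a cube, the equivalence constants put a factor $n$ into the usual complexity estimate. One might suspect that this factor is an artifact, because the step minimizes a positive definite model and need not reach a corner of the cube. Failing that, one might hope to remove it by managing the radius more skillfully. We show that both hopes fail, even for strongly convex functions with bounded condition number $\kappa$.

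Let $N$ be the number of iterations needed to halve the optimality gap. Our results are the following.

(a) ASTRAL with L-BFGS matrices and the parameters of [13] can have $N\ge n\kappa/32$ for all $n\ge26$ and $\kappa\ge17$, although its first trust region contains the solution (Theorem 4). For memory sizes below $n$, this matches the upper bound of Theorem 2, apart from an additive logarithm of the initial radius.

(b) For $0<\eta\le1$ and $\kappa\ge(2/\eta)^\alpha$, there are a quadratic and a model matrix at each point, all with the same spectral bounds, such that $N\ge\beta_0(\eta/2)^\alpha\kappa n^{1-\eta}$ for every sequence of radii (Theorem 8). The radii may be chosen with full knowledge of the instance. Steps are required to pass the ratio test with threshold $\beta_0$. If the iterates need only stay in the initial level set, a bound of order $n^{(1-\eta)/2}$ remains. Both bounds extend to exact Hessians for any given finite set of radii or deterministic rule (Corollary 10).

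(c) For such model matrices, the loss $\eta$ is necessary. A backtracking rule attains the exponent $1-(1-\beta_0)/(2\kappa)$, up to a logarithm (Theorem 3).

The slow examples of Cartis, Gould, and Toint [4] and of Leconte and Orban [8] concern the dependence of trust-region methods on the tolerance for nonconvex functions. Gratton and Toint [6] point out that norm equivalence constants introduce powers of $n$. They avoid these constants in upper bounds for regularization methods by measuring smoothness in the chosen norm. Rieussec and Bastin [11] survey and compare radius rules.

When the model matrix vanishes, the $\ell_\infty$ step is a sign descent step. Balles, Pedregosa, and Le Roux [1] relate sign descent to the $\ell_\infty$ smoothness constant, which can exceed the Euclidean one by a factor $n$. Tao, Yu, and Zhang [12] give lower bounds for its stochastic version. We know of no earlier lower bound for $\ell_\infty$-trust-region methods that grows with $n$ at fixed $\kappa$.

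The algorithm is described in Section 2, and the upper bounds are proved in Section 3. Section 4 contains the L-BFGS example and Section 5 the construction for arbitrary radii. Exact Hessians are treated in Section 6.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $P_\Omega$ for the Euclidean projection onto $\Omega$, and $\|v\|_H=(v^THv)^{1/2}$.

## 2. THE ALGORITHM

We minimize $f$ over a box $\Omega\subset\mathbb R^n$, whose bounds may be infinite, under one standing assumption.

**A1.** $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ on $\mathbb R^n$, with $\mu>0$.

Put $\kappa=L/\mu$, let $x^*$ be the solution, and set $\Delta(x)=f(x)-f(x^*)$. The *halving time* of a run is
$$N=\inf\{k\mid \Delta(x^k)\le\Delta(x^0)/2\}.$$

An index $i$ is *binding* at $x$ if $x_i$ is at a bound and $-\nabla f(x)_i$ points strictly outward. Let $D(x)$ be the set of steps $s$ that vanish on the binding indices and satisfy $x+s\in\Omega$.

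**The basic iteration**

**Step 1:** (Model) Choose a symmetric positive definite matrix $B_k$ and a radius $\delta_k>0$. Set $g^k=\nabla f(x^k)$ and $q_k(s)=(g^k)^Ts+\frac12s^TB_ks$.

**Step 2:** (Trial step) Let $s^k$ minimize $q_k$ over $\{s\in D(x^k)\mid\|s\|_\infty\le\delta_k\}$. Set
$$p_k=-q_k(s^k),\qquad r_k=\big(f(x^k)-f(x^k+s^k)\big)/p_k .$$

**Step 3:** (Ratio test) If $r_k\ge\beta_0$, set $x^{k+1}=x^k+s^k$. Otherwise set $x^{k+1}=x^k$.

Here $0<\beta_0<1$, and the iteration stops if it reaches $x^*$. ASTRAL chooses the radii by
$$\delta_{k+1}=\begin{cases}\sigma_1\delta_k,& r_k<\beta_0,\\ \sigma_2\delta_k,&\beta_0\le r_k<\beta_1,\\ \delta_k,&\beta_1\le r_k<\beta_2,\\ \min\{\sigma_3\delta_k,\delta_0\},& r_k\ge\beta_2,\end{cases}\tag{1}$$
where $\beta_0<\beta_1<\beta_2<1$ and $0<\sigma_1<\sigma_2<1\le\sigma_3$. It also has a gradient projection re-start, which cannot occur while $\|P_\Omega(x^k-g^k)-x^k\|_\infty$ exceeds a parameter $\tau_0$. As in the global analysis of [13], our upper bounds take $\tau_0=0$.

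We drop the index $k$ when discussing a single iteration. Optimality of $s$ gives $(g+Bs)^Ts\le0$, and A1 bounds the Taylor remainder. Hence
$$\tfrac12s^TBs\le p\qquad\text{and}\qquad f(x)-f(x+s)\ge p-\tfrac L2\|s\|^2 .\tag{2}$$

## 3. UPPER BOUNDS

Suppose that $\|B_k\|\le M$ for all $k$, where $M\ge L$. At $x\ne x^*$ put $\hat d=P_\Omega(x-g/M)-x$.

To compare shapes, we allow the cube in Step 2 to be replaced by another closed convex set containing $0$. We call this set *$\omega$-admissible* if it contains $\min\{1,\delta/\|\hat d\|\}\hat d$ and all its points satisfy $\|s\|^2\le\omega\delta^2$. The inequalities (2) remain valid.

The cube is $n$-admissible and the Euclidean ball is $1$-admissible. The box
$$|s_i|\le\delta\big(|\hat d_i|/\|\hat d\|+n^{-1/2}\big),\qquad i=1,\dots,n,\tag{3}$$
is $4$-admissible.

The next two results are the standard argument going back to Powell [10], with the constants made explicit.

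**Lemma 1.** *For an admissible region, $p\ge\min\{\mu\Delta(x)/M,\ \delta\sqrt{\mu\Delta(x)/2}\}$.*

*Proof.* The vector $\hat d$ lies in $D(x)$ and minimizes $g^Tz+\frac M2\|z\|^2$ over $\Omega-x$. Call the minimum $-\chi$. As in (2), $\chi\ge\frac M2\|\hat d\|^2$.

Strong convexity gives $g^T(x^*-x)\le-\Delta(x)-\frac\mu2\|x^*-x\|^2$. Testing with $z=(\mu/M)(x^*-x)$ therefore shows $\chi\ge\mu\Delta(x)/M$. For $\theta=\min\{1,\delta/\|\hat d\|\}$ we obtain
$$p\ge-q(\theta\hat d)\ge\theta\chi\ge\min\{\chi,\ \delta\sqrt{M\chi/2}\}.\qquad\square$$

**Theorem 2.** *Suppose the regions are $\omega$-admissible and the radii obey (1). Set $\bar M=\max\{M,\omega L\}$ and $\bar\delta=(1-\beta_2)\sqrt{\mu\Delta(x^0)}/\bar M$. If $\delta_0\ge\bar\delta$, then*
$$N\le C\big(\bar M/\mu+\log(\delta_0/\bar\delta)\big),$$
*where $C$ depends only on the parameters $\beta_i$ and $\sigma_i$.*

*Proof.* For $k<N$, Lemma 1 gives $p_k\ge\frac12\min\{\delta_k,\bar\delta\}\sqrt{\mu\Delta(x^0)}$. If $\delta_k\le\bar\delta$, then
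$$\tfrac L2\|s^k\|^2\le\tfrac12\bar M\delta_k^2\le(1-\beta_2)p_k,$$
so $r_k\ge\beta_2$ by (2). Thus $\delta_k\ge\sigma_1\bar\delta$ for $k\le N$.

Each accepted step then lowers $f$ by at least $\beta_0\sigma_1(1-\beta_2)\mu\Delta(x^0)/(2\bar M)$, so there are $O(\bar M/\mu)$ of them. After $S$ accepted and $U$ rejected steps we have $\sigma_1\bar\delta\le\delta_0\sigma_3^S\sigma_1^U$, which bounds $U$. $\square$

Under A1, every secant pair satisfies $\|y\|^2/y^Ts\le L$. For the L-BFGS matrices of [13] with memory size $\bar m$ and $\|B_0\|\le L$, we may therefore take $M=(\bar m+1)L$. The leading term in Theorem 2 is then $O(n\kappa)$ for the cube when $\bar m<n$. It is $O(\bar m\kappa)$ for the ball and for the box (3), which keeps the subproblem box constrained.

For fixed $\kappa$, a different radius rule improves the power of $n$ without changing the cube. At each new point, the *backtracking rule* starts from $\delta=\|\hat s\|_\infty$, where $\hat s$ minimizes $q$ over $D(x)$. It then halves $\delta$, keeping $B$ fixed, until a step is accepted.

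**Theorem 3.** *If $\mu I\preceq B_k\preceq LI$ for all $k$, the backtracking rule has*
$$N\le C\kappa^2\,n^{1-(1-\beta_0)/(2\kappa)}\log(2n\kappa),$$
*where $C$ depends only on $\beta_0$.*

*Proof.* Fix a point $x$. Let $s_0=\hat s,s_1,\dots$ be its trial steps and $p_0,p_1,\dots$ their predicted reductions. Put $\rho=(1-\beta_0)/\kappa$. Lemma 1, with $M=L$ and $\delta\to\infty$, gives $p_0\ge\Delta(x)/\kappa$.

For $i\ge1$, the vector $s_{i-1}/2$ is feasible for the subproblem defining $s_i$. Hence $(g+Bs_i)^T(s_{i-1}-2s_i)\ge0$, and convexity gives $q(s_{i-1})\ge q(s_i)+(g+Bs_i)^Ts_i$. This reads
$$p_{i-1}\le2p_i-\tfrac12s_i^TBs_i.\tag{4}$$

If $s_i$ is rejected, then $\frac\mu2\|s_i\|^2>\rho p_i$ by (2). Suppose $s_0,\dots,s_i$ are all rejected. Using (4), together with $\|s_i\|^2\le n4^{-i}\|s_0\|^2$ and $\frac\mu2\|s_0\|^2\le p_0$, we find
$$(2-\rho)^{-i}\le p_i/p_0\le(n/\rho)4^{-i}.$$
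In particular $2^i\le n/\rho$, so there are $O(\log(2n\kappa))$ trials at $x$. Since $2-\rho\le2^{1-\rho/2}$, we also get $p_i\ge\rho\,n^{-(1-\rho/2)}p_0$.

By (4), $p_{i+1}\ge p_i/2$. The accepted step therefore lowers $f$ by at least $\frac{\beta_0\rho}{2\kappa}n^{-(1-\rho/2)}\Delta(x)$. $\square$

## 4. A LOWER BOUND FOR ASTRAL WITH L-BFGS

We use the parameters of [13, Section 6]:
$$\beta_0=10^{-5},\quad\beta_1=0.2,\quad\beta_2=0.8,\quad\sigma_1=\tfrac14,\quad\sigma_2=\tfrac12,\quad\sigma_3=2,\quad\tau_0=10^{-3}.$$
We take $\delta_0=1$, and $B_k=I$ until a step has been accepted. Afterwards $B_k$ is obtained from $\lambda I$ by BFGS updates with the pairs $(s,y)$ of the last $\bar m$ accepted steps, or of all of them if there are fewer [3]. As in [13], $\lambda=\|y\|^2/y^Ts$ for the newest pair.

In the example, $n-1$ variables oscillate together, and the progress of the remaining variable pays for their uphill moves. The oscillation resembles the four-point cycle of the secant method on a strongly convex function exhibited in [2].

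**Theorem 4.** *Let $n\ge26$, $\kappa\ge17$, and $\Omega=[-2,2]^n$. There are a $C^\infty$ function satisfying A1 with $L/\mu=\kappa$ and $x^*=0$, and a point $x^0$ with $\|x^0\|_\infty\le1$, for which ASTRAL has $N\ge n\kappa/32$ for every memory size $\bar m\ge1$.*

*Proof.* Set $n'=n-1$ and $\nu=17/\kappa$. Let $\psi$ be smooth and odd, with $0\le\psi'\le2$ and $\psi=1$ on $[1,\infty)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=z+8\psi(z)$. Then $\phi$ is even, $1\le\phi''\le17$, and
$$\phi'(1)=9,\qquad\phi'(3)=11,\qquad\phi(t-1)-\phi(1)=\tfrac12t^2+7t-16\quad(t\ge2).$$
Put
$$F(x)=\tfrac\nu2x_1^2+\sum_{i=2}^n\phi(x_i),\qquad e=(1,0,\dots,0)^T,\qquad w=(0,1,\dots,1)^T .$$
Let $u$ be the power of $4$ with $8n'u/\nu\in(\frac14,1]$. The example is $f(x)=uF(x/u)$ with $x^0=u\big((8n'/\nu)e+w\big)$.

We work in the variable $x/u$. There the objective is $F$, the initial matrix is $uI$, and the initial radius is $1/u\ge256$. Write $G=\nu x_1$ for the first component of the gradient, so that $G=8n'$ initially. We use repeatedly that a vertex $s$ of the cube solves the subproblem if $s_i(g+Bs)_i<0$ for all $i$.

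*Initial rejections.* At the starting point, the trial step of radius $t\le1/u$ is $-t(e+w)$. For $t\ge16$, its actual reduction is at most $8n't-n'(\frac12t^2+7t-16)<0$. The radius therefore falls to $4$.

We claim that, as long as $5.6n'\le G\le8n'$, the iterations now alternate between long steps of radius $4$ and short steps of radius $2$. The common value of $x_2,\dots,x_n$ runs through $1,-3,-1,3,1,\dots$. Since $\phi$ is even, it suffices to examine the values $1$ and $-3$.

*The long step from the value $1$.* The first such step is $s=-4(e+w)$, with $p=4G+36n'-8un$ and $un\le1$.

On later occasions the previous step was $-2(e+w)$, and the secant equation gives $B(e+w)=\nu e+w$. For $s=-4(e+w)$ we then have $g+Bs=(G-4\nu)e+5w$. So $s$ is again the trial step, and $p=4G-8\nu+28n'$.

In both cases $4G-8\nu+28n'\le p\le68n'$, and the actual reduction is $4G-8\nu-20n'$. Since $22n'<4G-8\nu<32n'$, we get $2/68<r<0.2$. The step is accepted and the radius becomes $2$.

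*The short step from the value $-3$.* The secant equation now gives $B(e+w)=\nu e+5w$. All stored vectors lie in the span of $e$ and $w$, so $Be=be+cw$ for some $b$ and $c$. Symmetry of $B$ gives $b+n'c=\nu$.

To bound $b$, note that $\lambda\le5$ and that each update raises $e^TBe$ by at most $y_1^2/y^Ts\le\nu^2/n'$. Each accepted step has lowered $G$ by at least $2\nu$, so at most $1.2n'/\nu$ pairs exist. Hence $b\le6.2$.

For $s=2(w-e)$,
$$g+Bs=(G+2\nu-4b)\,e+\big(-1+4(b-\nu)/n'\big)w .$$
As $n'\ge25$, the first coefficient is positive and the second is negative. Thus $s$ is the trial step. Its actual reduction is $2G-2\nu+20n'$, while $p\le-g^Ts=2G+22n'$. So $r\ge0.8$ and the radius returns to $4$. This proves the claim.

In the original variables these iterates satisfy $\|x\|_\infty\le1$, so the bounds never affect a step. Also $\|P_\Omega(x-g)-x\|_\infty\ge2$, so no re-start occurs.

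Finally, the value of $F$ exceeds half its initial value while $G>8n'/\sqrt2$. Each step lowers $G$ by at most $4\nu$, so $N\ge(2-\sqrt2)n'/\nu\ge n\kappa/32$. $\square$

## 5. A LOWER BOUND FOR ARBITRARY RADII

The preceding example depends on rule (1). We now construct one that resists all radii. Throughout this section $\Omega=\mathbb R^n$.

The variables are arranged in levels of geometrically increasing size. The model ensures that each level moves, in total, almost as far as the level before it. Progress in the single variable at the first level then forces motion of a large fraction of all the variables at the last level. The ratio test limits such motion.

Fix a real number $K\ge2$, and let $m$ be the least integer with $(3/2)^m\ge2K$. Then $4\le m\le(3/2)^m<3K$. Define a symmetric $m\times m$ matrix $H$ by
$$(Hv)_i=2^{-10i}\big(v_i-8v_{i-1}-\tfrac1{128}v_{i+1}\big),\qquad v_0=v_{m+1}=0 .$$
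Multiplying $H$ on both sides by $\operatorname{diag}(2^{5i})$ gives the tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $-\frac14$. With $h=2^{-10m-1}$, we therefore have
$$hI\preceq H\preceq I,\qquad\|Hv\|_\infty\le\|v\|_\infty,\qquad h^{-1}\le2(3K)^{18}.\tag{5}$$

Call $d\in\{\pm1\}^m$ a *descent sign* at $v$ if $d_i(Hv)_i\le0$ for all $i$. Consider sequences
$$v^0=v,\qquad v^{k+1}=v^k+t_kd^k,$$
in which $t_k\ge0$ and $d^k$ is a descent sign at $v^k$. The *lifetime* $\Lambda(v)$ is the infimum of $\sum_kt_k$ over all such sequences that converge to $0$. For $c\in\mathbb R$, $t\ge0$, and any descent sign $d$ at $v$, the definition gives
$$\Lambda(cv)=|c|\Lambda(v),\qquad\Lambda(v)\ge\|v\|_\infty,\qquad\Lambda(v+td)\ge\Lambda(v)-t.\tag{6}$$

The matrix $H$ is chosen so that sign descent makes a detour exponentially long in $m$, in the spirit of the Klee–Minty cube [7], whatever its step lengths.

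**Lemma 5.** *(a) $\Lambda(v)\le2\|v\|_H/\sqrt h\le2\|Hv\|_1/h$ for all $v$.*

*(b) $\Lambda(v)\ge\frac43K$ for all $v\in[1,2]^m$.*

*Proof.* (a) We have $\|Hv\|_1\ge\|Hv\|\ge\sqrt h\|v\|_H$, which gives the second inequality. For a descent sign $d$, take $t=\|Hv\|_1/d^THd$ and $v^+=v+td$. Then
$$\|v^+\|_H^2=\|v\|_H^2-t\|Hv\|_1 .$$
Since $d^THd\le m$, this gives $\|v^+\|_H^2\le(1-h/m)\|v\|_H^2$. It also gives $\|v\|_H-\|v^+\|_H\ge t\sqrt h/2$. Iterating and summing proves (a).

(b) Take any sequence in the definition of $\Lambda(v)$. Put $c_k=1+\sum_{l<k}t_l$ and $\theta_i=(3/2)^{i-1}$. Clearly $v_i^k\le c_k+1\le2c_k$. We show by induction on $k$ that
$$v_i^k\ge\min\{c_k,\ 2\theta_i-c_k\},\qquad i=1,\dots,m.\tag{7}$$
This holds for $k=0$.

If $c_k\ge\theta_i$, the bound for coordinate $i$ persists because that coordinate falls by at most $t_k$.

If $c_k<\theta_i$, then $i\ge2$, and (7) gives $v_{i-1}^k\ge c_k/3$ and $v_{i+1}^k\ge0$. Thus $2^{10i}(Hv^k)_i\le2c_k-\frac83c_k<0$. It follows that $d_i^k=1$ and $v_i^{k+1}\ge c_k+t_k=c_{k+1}$. This proves (7).

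Since $v_m^k\to0$, (7) forces $\lim c_k\ge2\theta_m$. Hence $\sum_kt_k\ge\theta_m\ge\frac43K$. $\square$

**The objective.** Let $J\ge0$ be the largest integer with $1+2m\sum_{j=1}^J4^j\le n$. Then
$$n/(12m)\le4^J\le n.\tag{8}$$
Level $0$ consists of one variable $\xi$. For $1\le j\le J$, level $j$ consists of two *blocks*, each made of $4^j$ copies of $\mathbb R^m$. Any remaining variables form a vector $x_{\rm rest}$. Set
$$b=h/16,\qquad\lambda=b/(10m).$$
For $0<\nu\le\lambda$ define
$$F(x)=\tfrac\nu2\xi^2+\tfrac12\sum_{\text{copies }v}v^THv+\tfrac12\|x_{\rm rest}\|^2 .$$
The starting point $x^0$ has $\xi=1$ and all other variables zero.

Call $x$ *regular* if $x_{\rm rest}=0$ and, within each block, all copies have the same value. At a regular point, the *leader* of level $j\ge1$ is the block whose value has the larger lifetime, with ties going to the first block. That lifetime is denoted $\Lambda_j(x)$. The other block is the *follower*. The leader of level $0$ is $\xi$.

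**The model.** Let $x$ be regular and $g=\nabla F(x)$. For $0\le j\le J$, let $I_j$ consist of the indices of the leader of level $j$ and, if $j<J$, of the follower of level $j+1$. These sets partition the variables outside $x_{\rm rest}$, and $4^j\le|I_j|\le5m4^j$.

Choose signs $d_i=\pm1$ on $I_j$ as follows. On the leader, use one descent sign in all copies; at level $0$, use a sign with $d\,\xi\le0$. On the follower, use a single constant sign for which the sum of $d_ig_i$ over that block is nonpositive.

Put $a_i=-d_ig_i$ and $A=\sum_{i\in I_j}\max\{a_i,0\}$. Let $\pi_i=\max\{a_i,0\}/A$ if $A>0$. If $A=0$, then $g$ vanishes on $I_j$, and we take $\pi_i=1/|I_j|$. For a step $s$, write $z_i=d_is_i$ and $\bar z_j=\sum_{i\in I_j}\pi_iz_i$. Define $B(x)$ by
$$s^TB(x)s=\sum_{j=0}^J\Big(b4^j\bar z_j^2+\sum_{i\in I_j}(z_i-\bar z_j)^2\Big)+\|s_{\rm rest}\|^2 .\tag{9}$$
At points that are not regular, set $B(x)=I$.

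Each variable occurs in only one term of (9). For this reason the conditioning does not deteriorate with the number of levels.

**Lemma 6.** *$\lambda I\preceq B(x)\preceq13mI$ for all $x$.*

*Proof.* It suffices to consider the $j$th term $Q$ of (9), as a function of $z\in\mathbb R^{I_j}$. Every value of $\pi_i$ occurs at least $4^j$ times, so $\|\pi\|^2\le\max_i\pi_i\le4^{-j}$. Hence $4^j\bar z_j^2\le\|z\|^2$, and
$$Q\le b\|z\|^2+2\|z\|^2+2|I_j|\bar z_j^2\le13m\|z\|^2 .$$
Conversely, $\|z\|^2\le2\sum_i(z_i-\bar z_j)^2+2|I_j|\bar z_j^2\le(10m/b)Q$. $\square$

**Lemma 7.** *Let $x$ be regular, and let $s$ be the trial step for $B(x)$ and any radius $\delta$. Put $t_j=\bar z_j$. Then $x+s$ is regular, each $t_j$ is nonnegative, $\xi$ changes by $\pm t_0$, and*
$$\Lambda_j(x+s)-\Lambda_j(x)\ge Kt_{j-1}-(K+1)t_j,\qquad1\le j\le J.\tag{10}$$

*Proof.* The subproblem separates, and $s_{\rm rest}=0$. On $I_j$ it asks to minimize
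$$-\sum_ia_iz_i+\tfrac12b4^j\bar z_j^2+\tfrac12\sum_i(z_i-\bar z_j)^2\quad\text{subject to}\quad|z_i|\le\delta .$$

Suppose $A>0$, and fix the value $\bar z_j=t\in[-\delta,\delta]$. The indices with $a_i>0$ contribute $-At$ to the linear term, so the best choice for them is $z_i=t$. The other indices do not enter $\bar z_j$ and can be optimized one at a time. Thus
$$z_i=t\quad(a_i\ge0),\qquad z_i=\max\{-\delta,\,t+a_i\}\quad(a_i<0).\tag{11}$$
The resulting function of $t$ has derivative
$$-A+b4^jt+\sum_{a_i<0}(t-z_i)\ \le\ b4^jt-\sum_{i\in I_j}a_i\ \le\ b4^jt-\sum_{i\in\text{leader}}|g_i| .$$
The last inequality uses the choice of sign on the follower. It follows that
$$\min\Big\{\delta,\ \frac1{b4^j}\sum_{i\in\text{leader}}|g_i|\Big\}\le t_j\le\delta.\tag{12}$$
If $A=0$, then $z=0$, and (11) and (12) hold with $t=t_j=0$.

By (11), $x+s$ is regular and the leader of level $j$ moves by $t_jd$. By (12), $t_j\ge0$. For $j\ge1$, Lemma 5(a) and $b=h/16$ turn (12) into
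$$t_j\ge\min\{\delta,\ 8\Lambda_j(x)\}.\tag{13}$$
It remains to prove (10).

*Case 1: $t_j\ge t_{j-1}$.* Applying (6) to the old leader gives $\Lambda_j(x+s)\ge\Lambda_j(x)-t_j$. This implies (10).

*Case 2: $t_j<t_{j-1}$.* Write $t=t_{j-1}$. Since $t_j<\delta$, (13) gives $\Lambda_j(x)\le t_j/8\le t/8$. By (5) and (6), the value $v$ of the follower of level $j$ satisfies $\|Hv\|_\infty\le\|v\|_\infty\le t/8$.

This block belongs to $I_{j-1}$, and (11) gives $z_i\in[\frac78t,t]$ on it. Its sign is constant, so its new value lies in $\pm[\frac34t,\frac98t]^m$. Lemma 5(b) and homogeneity yield $\Lambda_j(x+s)\ge Kt$. Together with $\Lambda_j(x)\le t_j$, this implies (10). $\square$

We can now prove the main result.

**Theorem 8.** *There is an absolute constant $\alpha$ with the following property. Let $n\ge1$, $0<\eta\le1$, and $\kappa\ge(2/\eta)^\alpha$, and set*
$$T=(\eta/2)^\alpha\,\kappa\,n^{1-\eta}.$$
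*There are a quadratic $F$ on $\Omega=\mathbb R^n$ satisfying A1 with $L/\mu=\kappa$, a point $x^0$, and matrices $B(x)$ with $\mu I\preceq B(x)\preceq LI$, such that the following hold for $B_k=B(x^k)$ and every sequence of radii.*

*(a) If every accepted step has $r_k\ge\beta_0$, then $N\ge\beta_0T$.*

*(b) If Step 3 is replaced by any acceptance rule that keeps $F(x^k)\le F(x^0)$, then $N\ge\sqrt T$.*

*Proof.* Use the construction above with $K=2/\eta$ and $\nu=52m/\kappa$. By (5) and $m\le3K$, we can fix $\alpha$ so that
$$K^\alpha\ge\max\{52m/\lambda,\ 15600m^2/(\lambda b)\}\qquad\text{for all }K\ge2.\tag{14}$$
Then $\nu\le\lambda$, as required. The spectra of $\nabla^2F$ and of all $B(x)$ lie in $[\nu,13m]$. We take $\mu=\nu/2$ and $L=26m$, which leaves room for Section 6.

Assume $N<\infty$. All iterates are regular by Lemma 7. Let $S_j$ be the sum of $t_j$ over the steps accepted before iteration $N$, and put $\gamma=1+1/K\le\frac32$. Summing (10) gives $S_{j-1}\le\gamma S_j+\Lambda_j(x^N)/K$. Consequently
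$$S_0\le\gamma^JS_J+\frac1K\sum_{j=1}^J\gamma^{j-1}\Lambda_j(x^N).\tag{15}$$

We have $F(x^0)=\nu/2$ and $F(x^N)\le\nu/4$. Hence $|\xi|\le1/\sqrt2$ at $x^N$, so $S_0\ge1-1/\sqrt2>0.29$.

Moreover, each block value $v$ of level $j$ at $x^N$ satisfies $4^j\|v\|_H^2\le\nu/2$. Lemma 5(a) gives $\Lambda_j(x^N)\le2^{-j}\sqrt{2\nu/h}$. Since $\nu\le h/640$, the last term of (15) is at most $\sqrt{2\nu/h}<0.06$. Therefore
$$S_J\ge\gamma^{-J}/5.\tag{16}$$

Put $T_0=b4^J\gamma^{-2J}/(25\nu)$. By (8), $\gamma^{2J}\le e^{2J/K}\le n^\eta$. Using (8) again, and then (14),
$$T_0\ge\lambda T_0\ge\frac{\lambda b}{15600m^2}\,\kappa n^{1-\eta}\ge T .$$

(a) By (2) and (9), an accepted step lowers $F$ by at least $\frac12\beta_0b4^Jt_J^2$. The sum of $t_J^2$ over the accepted steps is thus at most $\nu/(\beta_0b4^J)$. The Cauchy–Schwarz inequality and (16) give $N\ge\beta_0T_0$.

(b) Since $\nabla^2F\preceq I$, every iterate satisfies $\|g\|^2\le2F(x)\le\nu$. By (2), (9), and Lemma 6,
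$$b4^Jt_J^2\le2p\le g^TB(x)^{-1}g\le\nu/\lambda .$$
With (16), this gives $N\ge\sqrt{\lambda T_0}$. $\square$

Multiplying $F$ and $B(\cdot)$ by a constant changes neither the steps nor the ratios. A large constant therefore prevents ASTRAL's re-start before iteration $N$, for any given $\tau_0$. The trial points remain in a bounded set, so $\mathbb R^n$ may also be replaced by a sufficiently large finite box.

To compare the upper and lower bounds, fix $\beta_0$. Consider all instances $(f,\Omega,x^0,B(\cdot))$ in dimension $n$ that satisfy A1 with $L/\mu=\kappa$ and have $\mu I\preceq B(x)\preceq LI$. Let $N^*(n,\kappa)$ be the supremum, over these instances, of the smallest halving time attainable in the basic iteration by any sequence of radii.

**Corollary 9.** *There is a constant $C$, depending only on $\beta_0$, such that*
$$\beta_0\,n^{1-2\kappa^{-1/\alpha}}\le N^*(n,\kappa)\le C\kappa^2n^{1-(1-\beta_0)/(2\kappa)}\log(2n\kappa)\qquad\text{if }\kappa\ge2^\alpha,$$
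*and*
$$\frac{\beta_0\,n\kappa}{e(2\ln n)^\alpha}\le N^*(n,\kappa)\le Cn\kappa\qquad\text{if }n\ge3\text{ and }\kappa\ge(2\ln n)^\alpha .$$

*Proof.* The lower bounds are Theorem 8(a) with $\eta=2\kappa^{-1/\alpha}$ and $\eta=1/\ln n$, respectively. The upper bounds are Theorem 3, and Theorem 2 with $M=L$ and $\delta_0=\bar\delta$. $\square$

## 6. EXACT HESSIANS

The matrices $B(x)$ can be made into true Hessians at finitely many points. For deterministic rules, this is a resisting oracle argument in the sense of Nemirovski and Yudin [9].

**Corollary 10.** *Let $n$, $\eta$, $\kappa$, and $T$ be as in Theorem 8. Suppose we are given either*

*(i) a finite set from which the radii may be chosen in any manner, or*

*(ii) a deterministic rule that chooses radii and accepts steps using the values of $f$, $\nabla f$, and $\nabla^2f$ at the iterates and trial points seen so far.*

*Then there is a $C^\infty$ function $f$ satisfying A1 with $L/\mu=\kappa$ for which conclusions (a) and (b) of Theorem 8 hold with $B_k=\nabla^2f(x^k)$.*

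*Proof.* In case (i), let $X$ be the set of points reachable from $x^0$ in at most $\lceil T\rceil$ steps for $F$ and $B(\cdot)$ with the given radii. In case (ii), run the rule for $\lceil T\rceil$ iterations, answering each query with $F(x)$, $\nabla F(x)$, and $B(x)$, and let $X$ be the set of queried points. In both cases $X$ is finite.

Choose $\rho>0$ so that the closed balls of radius $\rho$ about the points of $X\cup\{0\}$ are disjoint. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\epsilon\le1$, set $\chi(z)=\zeta(\epsilon\ln(\rho/\|z\|))$ and $\chi(0)=1$.

The function $\chi$ is smooth, equals $1$ near $0$, and vanishes for $\|z\|\ge\rho$. Moreover, $\|z\|\,\|\nabla\chi(z)\|$ and $\|z\|^2\|\nabla^2\chi(z)\|$ are $O(\epsilon)$ uniformly in $z$. Define
$$f(y)=F(y)+\tfrac12\sum_{x\in X}\chi(y-x)\,(y-x)^T\big(B(x)-\nabla^2F\big)(y-x).$$

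In the ball about $x\in X$,
$$\nabla^2f=(1-\chi)\nabla^2F+\chi B(x)+E,\qquad\|E\|=O(\epsilon m).$$
For small $\epsilon$, the spectrum of $\nabla^2f$ therefore lies in $[\nu/2,26m]=[\mu,L]$ everywhere.

At each $x\in X$, the function $f$ has value $F(x)$, gradient $\nabla F(x)$, and Hessian $B(x)$. Also $f(0)=0$ and $\nabla f(0)=0$, so the optimal value is unchanged. The first $\lceil T\rceil$ iterations of any permitted run on $f$ thus coincide with those of a run covered by Theorem 8. $\square$

Case (i) covers every randomized rule and every search over the radius whose radii are floating point numbers of a fixed format. The corollary gives no bound on the third derivatives of $f$, and we have made no attempt to reduce $\alpha$.

Two questions remain open. The matrices of Section 5 are not generated by L-BFGS, so for L-BFGS our lower bound covers only rule (1) with the parameters of Section 4. We also do not know whether dropping the ratio test permits an exponent near $\frac12$, as Theorem 8(b) would allow.
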